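# A short proof by symmetry that the efficient set of a bicriteria generalized fractional program is compact and connected

Claude

*Autonomous unpublished manuscript*

**Abstract** Cambini, Carosi and Martein maximize, over a compact polyhedron, a linear function together with a ratio $u^\alpha/w^\beta$, where $u,w$ are positive affine functions and $0<\alpha<\beta$. We give a short, self-contained proof of their structure theorem: the efficient set is the union of the solution sets of a one-parameter family of scalar problems, and it is compact and connected, as is the efficient frontier. One lemma, applied once to each criterion, exhibits the frontier as the graph of a monotone map of one interval onto another, and this removes all limit arguments. Their compactness and connectedness claims for general continuous criteria, which assume only that local maxima of the first criterion are global, are false as stated. We give counterexamples and prove a corrected version.

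**Keywords** Bicriteria programming · Efficient set · Connectedness · Fractional programming

**Mathematics Subject Classification** 90C29 · 90C31 · 90C32

## 1 Introduction

Parametric methods have long been used to trace the efficient points of bicriteria problems (see [8] for concave criteria and [4] for linear fractional ones). They are most useful when the efficient set is closed and connected. Under quasiconcavity assumptions these properties were studied by Schaible [11] and Warburton [12]; for more than two criteria see [5, 1]. The parametric analysis of Martein [10] and the image space approach of [3] are also closely related to what follows.

This note concerns the theorem on which the algorithm of Cambini, Carosi and Martein [2] rests. It describes the efficient set of their fractional problem parametrically, and asserts that this set and its image are compact and connected. It is Theorem 10 of [2] together with the sentence preceding it (we use the numbering of the manuscript version). It is derived there from five general results, Theorems 1, 2, 3, 5 and 6, and from a pseudoconcavity theorem proved elsewhere.

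The delicate point in such proofs is the dependence on the parameter. In [2], closedness of the efficient set is obtained by a sequence argument with two cases, and continuity of the optimal value by a further passage to the limit. The standard route to connectedness is to prove that a set-valued solution map is upper semicontinuous (see [12], and [9] for a recent account).

We need none of these steps. The efficient set does not change when the criteria are exchanged, so a lemma that computes one projection of the frontier also computes the other. Both projections are intervals. The frontier is therefore the graph of a monotone function that omits no intermediate value, and such a function is continuous. Compactness then follows from continuity.

The other ingredients are known. Lemma 1 combines the usual lexicographic tie-breaking (see [7]) with the binding constraint argument in the proof of [2, Theorem 3]. The end of the proof of Theorem 2 is the standard argument on connected fibres, which also underlies the set-valued approach. The auxiliary function of Section 3 is Dinkelbach's [6]. Our contribution is the shortcut by symmetry and the correction of the general statement. We did not have access to the full texts of [3, 10, 11, 12], and we claim no priority for any single step.

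Section 2 treats general criteria. It proves Theorem 3 of [2] as stated, and corrected forms of Theorems 5 and 6. Section 3 proves the theorem on the fractional problem in full, with no added hypothesis. Section 4 shows that the corrections in Section 2 are needed.

## 2 Results for a general bicriteria problem

Let $X\subset\mathbb R^n$ be nonempty and compact, let $f_1,f_2:X\to\mathbb R$ be continuous, and consider

$$\max\ f(x)=(f_1(x),f_2(x)),\qquad x\in X. \tag{1}$$

**Definition 1** A point $y\in X$ *dominates* $x\in X$ if $f_1(y)\ge f_1(x)$, $f_2(y)\ge f_2(x)$ and $f(y)\ne f(x)$. The undominated points form the *efficient set* $X_E$, and $f(X_E)$ is the *efficient frontier*.

With the notation of [2], put

$$\xi_{\max}=\max_X f_1,\qquad \xi_{\min}=\max\{f_1(x):x\in X,\ f_2(x)=\theta_{\max}\},$$

$$\theta_{\max}=\max_X f_2,\qquad \theta_{\min}=\max\{f_2(x):x\in X,\ f_1(x)=\xi_{\max}\}.$$

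Let $I_1=[\xi_{\min},\xi_{\max}]$ and $I_2=[\theta_{\min},\theta_{\max}]$. For $\theta\in I_2$ set

$$S_\theta=\{x\in X:f_2(x)\ge\theta\},\qquad \bar S_\theta=\{x\in X:f_2(x)=\theta\}.$$

Let $R_\theta$ and $\bar R_\theta$ be the sets of maximum points of $f_1$ on $S_\theta$ and on $\bar S_\theta$, respectively. When $\bar S_\theta\neq\emptyset$, let $\xi(\theta)$ be the maximum of $f_1$ on $\bar S_\theta$. For $i=1,2$ we consider the condition

$(L_i)$ *every local maximum point of $f_i$ relative to $X$ maximizes $f_i$ on $X$.*

**Lemma 1** *In Problem (1), $(L_1)$ implies $f_2(X_E)=I_2$, and $(L_2)$ implies $f_1(X_E)=I_1$.*

*Proof* Exchanging the criteria preserves $X_E$ and exchanges $I_1$ with $I_2$, so it suffices to prove the first assertion. A point with $f_2<\theta_{\min}$ is dominated by a point with value $(\xi_{\max},\theta_{\min})$. Hence $f_2(X_E)\subseteq I_2$.

Given $\theta\in I_2$, let $x$ maximize $f_2$ on the nonempty compact set $R_\theta$. A point dominating $x$ would belong to $R_\theta$ and have a larger value of $f_2$, so $x\in X_E$. Suppose that $f_2(x)>\theta$. Then $S_\theta$ is a neighbourhood of $x$ in $X$, so $x$ is a local maximum point of $f_1$. By $(L_1)$ we get $f_1(x)=\xi_{\max}$, whence $f_2(x)\le\theta_{\min}\le\theta$, a contradiction. Thus $f_2(x)=\theta$. ∎

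The parametric description now follows from the definition of efficiency.

**Theorem 1** *Assume $(L_1)$ in Problem (1). For every $\theta\in I_2$,*

$$R_\theta=\bar R_\theta=X_E\cap\bar S_\theta\ne\emptyset. \tag{2}$$

*Moreover, $\xi$ is strictly decreasing on $I_2$, and*

$$X_E=\bigcup_{\theta\in I_2}R_\theta=\bigcup_{\theta\in I_2}\bar R_\theta,\qquad f(X_E)=\{(\xi(\theta),\theta):\theta\in I_2\}. \tag{3}$$

*Proof* By Lemma 1 there is $x\in X_E$ with $f_2(x)=\theta$. Since $x$ is undominated,

$$\text{every } y\in S_\theta \text{ with } f(y)\ne f(x)\text{ satisfies } f_1(y)<f_1(x). \tag{4}$$

Hence each of the three sets in (2) equals $\{y\in X:f(y)=f(x)\}$. As $f_2(X_E)=I_2$, this gives (3). If $\theta'\in I_2$ and $\theta'>\theta$, then (4) applied to $y\in\bar R_{\theta'}$ gives $\xi(\theta')<\xi(\theta)$. ∎

The second half of Lemma 1 yields the topological properties.

**Theorem 2** *Assume $(L_1)$ and $(L_2)$ in Problem (1). Then:*

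*i) $\xi$ is continuous, $f(X_E)$ is compact and connected, and $X_E$ is compact;*

*ii) if $R_\theta$ is connected for every $\theta\in I_2$, then $X_E$ is connected.*

*Proof* i) By (3) and Lemma 1, $\xi(I_2)=f_1(X_E)=I_1$. A monotone function from an interval onto an interval has no jump, so $\xi$ is continuous. By (3), $f(X_E)$ is a continuous image of $I_2$, hence compact and connected. Whether $x$ is efficient depends only on $f(x)$, so $X_E=f^{-1}(f(X_E))$ is closed in the compact set $X$.

ii) Let $X_E=A\cup B$ with $A$ and $B$ nonempty and closed. The nonempty compact sets $f_2(A)$ and $f_2(B)$ have union $I_2$, so they share a point $\theta$. By (2), the connected set $R_\theta\subseteq A\cup B$ meets both $A$ and $B$. Therefore $A\cap B\neq\emptyset$. ∎

*Remark 1* The proof used $(L_2)$ only to know that $f_1(X_E)$ is an interval. With this weaker hypothesis, part i) cannot be improved. Indeed, under $(L_1)$ the following conditions are equivalent:

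- (a) $f_1(X_E)$ is an interval;
- (b) $\xi$ is continuous;
- (c) $f(X_E)$ is connected;
- (d) $f(X_E)$ is compact;
- (e) $X_E$ is compact.

The proof above gives (a)⇒(b)⇒(c) and (b)⇒(d)⇒(e). Taking continuous images gives (c)⇒(a) and (e)⇒(d). Under (d), the projection of $f(X_E)$ onto $I_2$ is a continuous bijection from a compact set, so its inverse $\theta\mapsto(\xi(\theta),\theta)$ is continuous, which is (b).

Connectedness of $X_E$ implies (c). Thus (a) is necessary for each of the four conclusions of [2, Theorem 6]. This remark is not used in the next section.

## 3 The generalized fractional bicriteria problem

Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $u(x)=c^Tx+c_0$ and $w(x)=d^Tx+d_0$ be positive on $X$, and let $0<\alpha\le\beta$. Consider

$$P:\qquad \max\ f(x)=\left(\frac{u(x)^\alpha}{w(x)^\beta},\ a^Tx\right),\qquad x\in X.$$

This includes the problem of [2], where in addition $X$ is a polyhedron, $\alpha<\beta$, $a\ne0$, and $c,d$ are linearly independent. Put $p=\beta/\alpha\ge1$, $f_1^*=u/w^p$ and $M=\max_X f_1^*$, and introduce the scalar problems

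$$P_\theta:\qquad \max\ f_1^*(x),\qquad x\in X,\quad a^Tx=\theta.$$

Since $f_1=(f_1^*)^\alpha$, the functions $f_1$ and $f_1^*$ have the same maximum points on every subset of $X$. So $\bar R_\theta$ is the solution set of $P_\theta$, and

$$\theta_{\min}=\max\{a^Tx:x\in X,\ f_1^*(x)=M\},\qquad\theta_{\max}=\max_{x\in X}a^Tx.$$

**Theorem 3** *For Problem $P$,*

$$X_E=\bigcup_{\theta\in[\theta_{\min},\theta_{\max}]}\bar R_\theta,\qquad f(X_E)=\{(\xi(\theta),\theta):\theta\in[\theta_{\min},\theta_{\max}]\}.$$

*The function $\xi$ is continuous and strictly decreasing, and both $X_E$ and $f(X_E)$ are compact and connected.*

*Proof* By Theorems 1 and 2, it suffices to check $(L_1)$, $(L_2)$ and the convexity of each $R_\theta$. Local maxima of a concave function on a convex set are global, so $(L_2)$ holds.

For $x\in X$ define

$$g_x(y)=u(y)-f_1^*(x)\,w(y)^p=w(y)^p\big(f_1^*(y)-f_1^*(x)\big),\qquad y\in X.$$

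The first expression shows that $g_x$ is concave, because $f_1^*(x)>0$ and $p\ge1$. The second shows that $g_x(y)$ has the sign of $f_1(y)-f_1(x)$.

If $x$ is a local maximum point of $f_1$, then $g_x\le0=g_x(x)$ near $x$. By concavity $g_x\le 0$ on all of $X$, which proves $(L_1)$. Finally, for any $x\in R_\theta$,

$$R_\theta=\{y\in X:a^Ty\ge\theta,\ g_x(y)\ge0\},$$

and this set is convex. ∎

*Remark 2* The pseudoconcavity of $f_1$, on which [2] relies, was not needed, but it follows from the same auxiliary function. Differentiation gives $\nabla f_1(x)=\frac{\alpha f_1(x)}{u(x)}\nabla g_x(x)$. If $f_1(y)>f_1(x)$, then $\nabla g_x(x)^T(y-x)\ge g_x(y)>0$ by concavity, and so $\nabla f_1(x)^T(y-x)>0$.

## 4 Examples

Theorems 5 and 6 of [2] are stated for continuous criteria on a compact polyhedron under $(L_1)$ alone. The following examples satisfy these hypotheses. They show that neither additional assumption of our Theorem 2 can simply be deleted.

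*Example 1* Let

$$X=[0,3],\qquad f_1(x)=-x,\qquad f_2(x)=\min\{x,1\}+\max\{x-2,0\}.$$

Condition $(L_1)$ holds because $f_1$ is linear. A point $x$ is dominated exactly when $f_2(y)\ge f_2(x)$ for some feasible $y<x$, that is, when $1<x\le2$. Hence

$$X_E=[0,1]\cup(2,3],\qquad \xi(\theta)=\begin{cases}-\theta,&0\le\theta\le1,\\ -\theta-1,&1<\theta\le2.\end{cases}$$

The function $\xi$ is discontinuous, and both $X_E$ and $f(X_E)$ are noncompact and disconnected, although every $R_\theta$ is a singleton. The proof of [2, Theorem 6] assumes that $f_2$ can be increased near a point of $R_\theta$ whenever $\theta<\theta_{\max}$. Here this fails at $x=1$.

*Example 2* Let

$$X=[-1,1]\times[0,1],\qquad f_1(x)=x_1^2-x_2,\qquad f_2(x)=x_2.$$

The local maximum points of $f_1$ are $(\pm1,0)$, and both are global. Since $f_2$ is linear, $(L_1)$ and $(L_2)$ both hold. We have $I_2=[0,1]$ and $R_\theta=\{(-1,\theta),(1,\theta)\}$, so Theorem 1 gives

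$$X_E=\{-1,1\}\times[0,1],\qquad f(X_E)=\{(1-\theta,\theta):0\le\theta\le1\}.$$

The frontier is a segment, but the efficient set is disconnected. Connectedness of $X_E$ therefore cannot be deduced from that of $f(X_E)$, as is done at the end of the proof of [2, Theorem 6].

## 5 Conclusions

For two continuous criteria on a compact set, each with only global local maxima, both projections of the efficient frontier are intervals. This gives the parametric description, the continuity of the optimal value, the compactness of the efficient set, and the compactness and connectedness of the frontier. The efficient set is also connected when the scalar solution sets $R_\theta$ are. For Problem $P$, one concave auxiliary function verifies the required hypotheses. The structure theorem behind the algorithm of [2] thus holds in full, although the general Theorems 5 and 6 of that paper need correction.
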